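# When Is the Sample 'Large Enough': A Short Proof of a Converse Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durrant and Kabán's converse theorem states that concentration of distances forces their relative variance to vanish, provided the mean lies between the extremes of an i.i.d. sample. We prove it in three lines, by showing that this proviso, holding with probability one, already makes the variance zero. If the proviso is only required with probability tending to one, the statement is false. We then give a second short proof, for a converse that does without the proviso. For finite variances and i.i.d. samples of at least two points, concentration implies vanishing relative variance exactly when a tail condition holds. This condition is met once the sample size exceeds a threshold depending on the distribution. It is met at every sample size for the Euclidean norm in linear latent variable models with fixed latent and noise distributions having finite fourth moments.

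*Key words:* distance concentration, relative variance, sample size, latent variable models.

## 1 Introduction

Beyer et al. [1] showed that the nearest and farthest points of a fixed-size sample become almost equally distant whenever the relative variance of the distances tends to zero. Durrant and Kabán [3] stated the reverse implication, for samples large enough that their extremes enclose the mean. Their theorem is still used to certify that nearest neighbour search is meaningful, for example in the study of vector retrieval by Lakshman et al. [6].

The argument in [3] splits the sequence according to whether the smallest distance is zero, applies Slutsky's theorem twice, and squeezes the normalised distance between two ratios. This gives convergence in probability, and hence in distribution, to a constant. Convergence of the variances is then inferred. That last inference is not valid in general, so a complete proof has to reach the variance by another route.

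Among related work, Hsu and Chen [5] also give a necessity result, for constant sample size. We know it only through the summary in [4], and so compare our proof with that of [3]. Biau and Mason [2] have remarked on missing assumptions in this literature. Their Proposition 1 states the tail condition needed to pass from convergence in probability to convergence of expectations. Giannella [4] lets the sample size grow with the dimension, and bounds the probability of concentration from below by an $n$-th power. We use the same factorisation in the opposite direction.

Our main contribution is a three-line proof of the converse theorem, with its assumption holding with probability one (Theorem 2). The proof uses no limit theorem and no case distinction. It also shows that the assumption is much more restrictive than it looks, which raises the question of whether a weaker reading was possible. We show that the theorem becomes false when the assumption is allowed any prescribed positive failure probabilities (Proposition 3). We then replace the assumption by a tail condition that is necessary and sufficient, for finite variances and i.i.d. samples of size at least two (Theorem 4). Finally, we verify that condition for the models of [3] with finitely many latent factors and finite fourth moments.

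## 2 Distance concentration

We follow the notation of [3]. For $m=1,2,\ldots$, the vectors $\boldsymbol x^{(m)}_1,\ldots,\boldsymbol x^{(m)}_n$ are independent copies of a vector $\boldsymbol x^{(m)}$ with distribution $F_m$. The sample size $n$ is finite, and may depend on $m$ unless we call it fixed. The symbol $\|\cdot\|$ stands for any non-negative measurable function, and $p>0$ is a constant. As in [3], $\|\boldsymbol x^{(m)}\|^p$ is assumed throughout to have finite variance and mean $\mu_m>0$.

Write $DMIN_m$ and $DMAX_m$ for the least and greatest of the values $\|\boldsymbol x_j^{(m)}\|$. Suppressing the index $m$, put

$$Y=\frac{\|\boldsymbol x^{(m)}\|^p}{\mu_m},\qquad Y_j=\frac{\|\boldsymbol x_j^{(m)}\|^p}{\mu_m}.$$

Then $\mathrm E[Y]=1$, and the *relative variance* is

$$RV_m=\frac{\mathrm{Var}[\|\boldsymbol x^{(m)}\|^p]}{\mu_m^2}=\mathrm{Var}[Y].$$

We say that *distances concentrate* if

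$$\lim_{m\to\infty}P[DMAX_m<(1+\epsilon)DMIN_m]=1\quad\text{for every }\epsilon>0. \tag{1}$$

**Theorem 1 (Beyer et al. [1]).** *For fixed $n$, if $RV_m\to0$ then distances concentrate.*

We need Theorem 1 only in Section 3.

The assumption of the converse concerns a random sample, and [3] imposes it without allowing an exceptional event. We accordingly take it to hold with probability one. Weaker readings are examined in Section 2.1.

**Theorem 2 (Converse of Theorem 1; Durrant and Kabán [3]).** *Suppose that, for each $m$, with probability one,*

$$DMIN_m^p\le\mu_m\le DMAX_m^p. \tag{2}$$

*If distances concentrate, then $RV_m\to0$.*

**Proof.** By independence and (2),

$$P[Y>1]^n=P[DMIN_m^p>\mu_m]=0.$$

So $1-Y$ is almost surely non-negative. Its mean is zero, hence $Y=1$ almost surely and $RV_m=0$. ∎

The proof uses only the left inequality in (2), and it is enough to have this for all large $m$. It does not use (1). Conversely, $RV_m=0$ clearly implies (2) almost surely. Thus the assumption of Theorem 2 holds precisely when each $\|\boldsymbol x^{(m)}\|$ is almost surely constant.

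### 2.1 Can the assumption be read more weakly?

One might hope to require (2) only with high probability. The following version of the textbook example of a rare large value rules this out, however large the sample and however high the probability.

**Proposition 3.** *Let $p>0$, sample sizes $n_m\ge2$, and numbers $\eta_m\in(0,1)$ with $\eta_m\to0$ be given. There are distributions $F_m$ on $\mathbb R^m$ such that, for the Euclidean norm, (2) holds with probability at least $1-\eta_m$ and distances concentrate, but $RV_m>1$ for every $m$.*

**Proof.** Put $k=3n_m/\eta_m$ and $\boldsymbol x^{(m)}=(Y^{1/p},0,\ldots,0)^T$, where

$$Y=\begin{cases}1+k&\text{with probability }1/k^2,\\ 1/2&\text{with probability }2/k,\\ 1&\text{otherwise.}\end{cases}$$

Then $\mathrm E[Y-1]=1/k-1/k=0$, so $\mu_m=1$ and $RV_m=1+1/(2k)$. Also $r=P[Y\ne1]\le3/k$. By the union bound, all the $Y_j$ equal $1$ with probability at least $1-n_mr\ge1-\eta_m$. On that event $DMIN_m=DMAX_m=1$, which gives both remaining claims. ∎

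Since $r\to0$, distances in this example also concentrate for every fixed $n$, and (2) then holds with probability tending to one. If the $\eta_m$ are summable, the Borel–Cantelli lemma shows that almost every sequence of samples satisfies (2) for all large $m$. So these readings of the assumption are also insufficient.

The example also shows that *every proof of Theorem 2 must use independence*. Draw a dependent sample as follows. With probability $1-n_mr$, set all $Y_j=1$. Otherwise choose one index uniformly, give that variable the law of $Y$ conditioned on $Y\neq1$, and set the others to $1$. Each $Y_j$ has the law of $Y$, and distances concentrate. At least one $Y_j$ equals $1$, so (2) always holds. Yet $RV_m>1$. The argument in [3] makes no use of independence, so its final step cannot be justified from the steps before it.

### 2.2 How large must the sample be?

In Proposition 3, the variance comes from values too rare to be sampled. This suggests what 'large enough' should mean. Write $\mathrm E[Z;B]$ for $\mathrm E[Z\mathbf 1_B]$, and consider the condition

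$$\lim_{K\to\infty}\ \limsup_{m\to\infty}\ \mathrm E[Y^2;\,Y^2>Kn]=0. \tag{3}$$

It resembles Lindeberg's condition, and for fixed $n$ it is uniform integrability of the variables $Y^2$. The next proof uses two standard devices, symmetrisation and truncation (for the latter in this context, see [2]). Assumption (2) plays no part.

**Theorem 4 (Converse under a tail condition).** *Let $n=n_m\ge2$, and suppose that distances concentrate. Then $RV_m\to0$ if and only if (3) holds.*

**Proof.** Fix $\epsilon>0$ and put $\gamma=(1+\epsilon)^p-1$. Call a pair $Y_i,Y_j$ *separated* if $|Y_i-Y_j|>\gamma\min(Y_i,Y_j)$. Let $B$ be the event that $Y_1,Y_2$ are separated, and let $q=P[B]$. The sample contains $\lfloor n/2\rfloor\ge n/3$ disjoint pairs. These are independent, and none is separated on the event in (1). Hence

$$P[DMAX_m<(1+\epsilon)DMIN_m]\le(1-q)^{\lfloor n/2\rfloor}\le e^{-nq/3},$$

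and so $nq\to0$.

Outside $B$ we have $(Y_1-Y_2)^2\le\gamma^2Y_1Y_2$. On $B$ we use $(Y_1-Y_2)^2\le Y_1^2+Y_2^2$. Since $\mathrm E[Y_1Y_2]=1$ and $B$ is symmetric in the two variables, for every $K>0$,

$$RV_m=\tfrac12\mathrm E[(Y_1-Y_2)^2]\le\frac{\gamma^2}{2}+\mathrm E[Y_1^2;B]\le\frac{\gamma^2}{2}+Knq+\mathrm E[Y^2;\,Y^2>Kn].$$

If (3) holds, let $m\to\infty$, then $K\to\infty$, then $\epsilon\to0$, to get $RV_m\to0$.

For the other direction, let $K\ge2$. Then $Y^2>Kn$ implies $Y>2$, and therefore $Y<2(Y-1)$. Thus $\mathrm E[Y^2;Y^2>Kn]\le4RV_m$, and $RV_m\to0$ gives (3). ∎

**Corollary 5.** *Let $n_m\geq2$. Concentration of distances implies $RV_m\to0$ in each of the following cases:*

*(a) $n_m\ge N_m$ for all $m$, where $N_m$ is the least positive integer with $\mathrm E[Y^2;Y^2>N_m]\le1/m$;*

*(b) $\mathrm E[Y^4]\in\mathcal O(n_m)$;*

*(c) the variables $Y^2$, $m=1,2,\ldots$, are uniformly integrable.*

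**Proof.** We check (3). In (a), $N_m$ exists because $\mathrm E[Y^2]<\infty$, and the expectation in (3) is at most $1/m$ for $K\ge1$. In (b) it is at most $\mathrm E[Y^4]/(Kn_m)$. In (c) it is at most $\sup_m\mathrm E[Y^2;Y^2>K]$, which tends to zero with growing $K$ by definition. ∎

Case (a) asks nothing of the distributions beyond the standing assumptions. It makes precise the form in which the converse is quoted in [6, Theorem 2.6], for a sufficiently large database. By Proposition 3, the required size cannot be chosen independently of the distributions.

## 3 Examples: Linear latent variable models

In [3] the converse is applied to the model

$$x_i=\sum_{l=1}^La_{il}y_l+\delta_i,\qquad i=1,\ldots,m. \tag{4}$$

Here the $a_{il}$ are constants, and the noise terms $\delta_i$ are i.i.d., have mean zero, and are independent of $\boldsymbol y=(y_1,\ldots,y_L)^T$. The norm of such a vector is generally not constant, so Theorem 2 does not apply. Theorem 4 supplies the implication that is needed.

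**Corollary 6.** *In (4), suppose that $L$ and the laws of $\boldsymbol y$ and $\delta_1$ do not depend on $m$, and that both laws have finite fourth moments. Take the Euclidean norm, $p=2$, and any fixed $n\ge2$. Then distances concentrate if and only if $RV_m\to0$.*

**Proof.** The variables $Y^2$ are uniformly integrable, as shown in the Appendix. Apply Corollary 5(c) in one direction and Theorem 1 in the other. ∎

Under these moment assumptions, it is therefore legitimate to infer non-concentration from a non-vanishing relative variance, as is done in [3, Section 3.1]. Corollary 6 makes no claim about $L\to\infty$.

## 4 Conclusions

The converse theorem of [3] follows from two elementary facts: probabilities of independent events multiply, and a non-negative variable with mean zero vanishes almost surely. For applications of the theorem, there are two consequences:

- Enclosing the mean is not a useful criterion of sample size. With probability one it forces constant distances, and with probability tending to one it does not yield the converse.
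- For finite variances and i.i.d. samples of at least two points, the exact criterion is (3). It holds for all sufficiently large samples, with a threshold depending on $F_m$. It holds for every such sample size when the normalised fourth moments $\mathrm E[Y^4]$ are bounded.

## References

[1] K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft. When is "nearest neighbor" meaningful? Proc. Int. Conf. Database Theory, pp. 217–235, 1999.

[2] G. Biau and D. M. Mason. High-dimensional $p$-norms. arXiv:1311.0587, 2013.

[3] R. J. Durrant and A. Kabán. When is 'nearest neighbour' meaningful: A converse theorem and implications. Journal of Complexity 25(4), pp. 385–397, 2009.

[4] C. Giannella. New instability results for high dimensional nearest neighbor search. arXiv:0906.0684, 2009.

[5] C.-M. Hsu and M.-S. Chen. On the design and applicability of distance functions in high-dimensional data space. IEEE Trans. on Knowledge and Data Engineering 21(4), pp. 523–536, 2009.

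[6] V. Lakshman, B. Munyampirwa, J. Shun, and B. Coleman. Breaking the curse of dimensionality: On the stability of modern vector retrieval. arXiv:2512.12458, 2025.

## Appendix: Derivation details

We verify the uniform integrability used in Corollary 6. Let $A_m=(a_{il})$ be the $m\times L$ coefficient matrix, $S=\mathrm E[\boldsymbol y\boldsymbol y^T]$, and $\sigma^2=\mathrm E[\delta_1^2]$.

For $\boldsymbol v$ in the kernel of $S$ we have $\mathrm E[(\boldsymbol v^T\boldsymbol y)^2]=0$, so $\boldsymbol y$ lies in the range of $S$ almost surely. Thus $\boldsymbol y=S^{1/2}\boldsymbol z$, where $\boldsymbol z$ is the image of $\boldsymbol y$ under the pseudo-inverse of $S^{1/2}$. The vector $\boldsymbol z$ does not depend on $m$, and $\mathrm E[\|\boldsymbol z\|_2^4]<\infty$.

Let $s_m=\mathrm{tr}(A_mSA_m^T)$, the squared Frobenius norm of $A_mS^{1/2}$. The noise is centred and independent of $\boldsymbol y$, so $\mu_m=s_m+m\sigma^2$. By the Cauchy–Schwarz inequality,

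$$\|\boldsymbol x^{(m)}\|_2^2\le2\|A_mS^{1/2}\boldsymbol z\|_2^2+2\sum_{i=1}^m\delta_i^2\le2s_m\|\boldsymbol z\|_2^2+2\sum_{i=1}^m\delta_i^2.$$

Dividing by $\mu_m$ gives

$$0\le Y\le2\|\boldsymbol z\|_2^2+2W_m,\qquad W_m=\frac1{m\sigma^2}\sum_{i=1}^m\delta_i^2,$$

where we set $W_m=1$ if $\sigma=0$. Now $W_m$ has mean $1$ and variance $\mathcal O(1/m)$, so the upper bound converges in mean square. Its squares therefore converge in mean, and are uniformly integrable. They dominate the variables $Y^2$, which are thus uniformly integrable too. ∎
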